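\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TLE}{\operatorname{TLE}}
\newcommand{\LR}{\operatorname{LR}}

\title{The Loser-Payment Frontier in Credible Optimal Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction is credible if the seller gains nothing from deviations that no single bidder can detect. This paper determines how much a credible, exactly revenue-optimal auction may have to charge its losers. Values are private, independent, and finitely supported; feasibility is downward closed; communication is private; and payments are nonnegative. If each bidder's highest value is at most $\rho$ times her lowest, some sealed-bid auction is credible and optimal and has total targeted-loss exposure at most a fraction $1-1/\rho$ of revenue. In the worst case over environments, no finite dynamic protocol improves this fraction, in any pure or mixed equilibrium. The proof uses a martingale identity that ties a bidder's losing payments to what she reveals while her allocation is still uncertain. When bidders use pure strategies, the same fraction is sharp for the revenue actually collected from losers. For large $\rho$ there are therefore environments in which every credible optimal pure-strategy auction raises almost all of its revenue from bidders who receive nothing.
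\end{abstract}

\medskip
\section{Introduction}

A bidder in a telephone or online auction often sees only her own messages and her own bill. The seller can invent rivals or misreport their bids \citep{AkbarpourLi2020,KomoEtAl2024}. One protection is to limit what such a seller can take. \citet{Odahara2026} measures this by targeted-loss exposure, the payment of a bidder who is made to lose, and finds the most exposed payment-ordered rank-local auction of one object. Another protection is to remove the motive: \citet{AkbarpourLi2020} call an auction credible if no undetectable deviation raises revenue. With one object and symmetric regular values, the first-price auction with an optimal reserve gives both protections and maximizes revenue. The question here is the reverse of Odahara's: how \emph{little} exposure can a credible optimal auction have when bidders may be complements?

This paper gives the exact worst-case answer for independent, finitely supported private values, downward-closed feasibility, and nonnegative payments. Suppose that each bidder's highest possible value is at most $\rho$ times her lowest. A sealed-bid auction is then credible and optimal and exposes at most a fraction $1-1/\rho$ of revenue (Theorem~\ref{thm:upper}). No smaller fraction can be guaranteed, even by randomized dynamic protocols with mixed equilibria (Theorem~\ref{thm:frontier}). Exposure is a stress test, so it might be thought to concern only rare events. With pure bidding strategies, however, $1-1/\rho$ is also the sharp bound on the share of equilibrium revenue that must come from losers (Theorem~\ref{thm:losers}). Both shares tend to one as $\rho$ grows. Neither strategy-proofness nor ex post individual rationality is assumed.

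The reason lies in the timing of information. In an ascending auction, a bidder who reveals a low value is out. With complements, she may still win because a partner's value is high. Optimality requires her to pay her full value, on average, for that chance of winning. It also requires the seller sometimes to reject her in favor of a rival worth very little, because her virtual value is small. The seller will do so only if the rejected bidder pays nearly as much as she would on winning. A protocol can delay its questions or collect noisy answers, but it must eventually learn enough to allocate. The proofs measure how much of that learning occurs while allocations remain uncertain.

\citet{AkbarpourLi2020} show that all-pay auctions are credible and describe the wider family of twin-bid auctions, whose form the sealed-bid construction follows. Their supplement extends the credible ascending auction to matroid constraints. \citet{DaskalakisEtAl2020} use all-pay formats to build credible, approximately optimal multi-item auctions. These results show that charging losers can deliver credibility; the present ones show how much of it is unavoidable. \citet{GaneshZhang2025} prove that one cryptographic format, the deferred-revelation auction, is not credible beyond matroids. \citet{BanchioEtAl2025} rule out credible optimal static auctions when the seller has a private cost, and \citet{NakamuraOkamoto2026} find a conflict between credibility and the privacy of losers. The postponement argument in Section~\ref{sec:losers} adapts deviations used by Akbarpour and Li and by Nakamura and Okamoto. Section~\ref{sec:frontier} builds on the fact that computing a disjunction leaks information about its inputs \citep{ChorKushilevitz1991,BravermanEtAl2013} and on belief martingales that move one coordinate at a time \citep{AumannHart1986}.

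\section{Credible auctions and the sealed-bid bound}

An \emph{environment} has finitely many risk-neutral bidders and a downward-closed family of feasible winner sets that contains every singleton. Values $V_i$ are independent and have finite supports in $(0,\infty)$. The environment has \emph{spread at most $\rho$} if each bidder's highest value is at most $\rho$ times her lowest. Bidder $i$'s utility is $V_ix_i-t_i$, where $x_i\in\{0,1\}$ indicates winning and $t_i\ge0$ is her payment.

A \emph{protocol} is a finite, possibly randomized procedure for the seller. At each step, given the history, the seller either sends one bidder a private query and receives one of finitely many replies, or stops and selects a feasible winner set and payments. A bidder's \emph{transcript} consists of her own queries and replies, followed at the end by $(x_i,t_i)$. She observes nothing else. An \emph{auction} $M$ is a protocol with a Bayes--Nash equilibrium in which every type has nonnegative expected utility. It is \emph{pure} if the bidders use pure strategies; the seller may still randomize.

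Let $T_i$ be the tree of bidder $i$'s partial and complete transcripts that have positive probability under $M$. Another protocol is a \emph{safe deviation} if, when bidders keep their strategies, each bidder's transcript always stays in her tree. The auction is \emph{credible} if no safe deviation raises expected revenue. This is the definition of \citet{AkbarpourLi2020}, extended to allow randomization.

The probability of a value profile together with a history is a product. One factor records the seller's moves and does not involve values. Each other factor depends only on one bidder's value and transcript. This has three consequences.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Given the history, values are independent. The posterior about $V_i$ depends only on bidder $i$'s transcript and changes only when she replies. It is the same under a safe deviation.
\item Given bidder $i$'s transcript, the distribution of her rivals' values and of the next message she receives depends neither on her value nor on the strategy that produced the transcript. Her own replies do not change her belief about rival values.
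\item The seller can run the protocol with bidder $i$ against simulated rivals having any values $v_{-i}$ in the support. The resulting transcript stays in $T_i$.
\end{enumerate}

Define equilibrium loser revenue and total targeted-loss exposure by
\begin{equation}
\LR(M)=\sum_i\E[t_i(1-x_i)],
\qquad
\TLE(M)=\sum_i\max_{v_{-i}}\E[t_i(1-x_i)\mid V_{-i}=v_{-i}].
\label{eq:def}
\end{equation}
Thus $\LR(M)\le\TLE(M)$. By independence, each term of $\TLE$ fixes rival behavior without changing the designated bidder's value distribution. \citet{Odahara2026} fixes one rival at the top of the support. With complements, a loss may instead require weak partners, so Equation~\eqref{eq:def} fixes the whole rival profile. It also sums over bidders, for comparison with revenue.

An auction is \emph{optimal} if it attains the largest expected revenue $R^*$ of any auction, credible or not. We use the finite version of Myerson's theorem \citep{Myerson1981,Elkind2007}. For a bidder with values $\theta^1<\dots<\theta^d$, the virtual values are
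\[
\varphi_i(\theta^j)=\theta^j-(\theta^{j+1}-\theta^j)\frac{\Prob(V_i>\theta^j)}{\Prob(V_i=\theta^j)}\quad(j<d),
\qquad
\varphi_i(\theta^d)=\theta^d .
\]
The ironed virtual value $\bar\varphi_i$ is nondecreasing and equals the conditional mean of $\varphi_i$ on each of its level sets, and
\[
R^*=\E\max_{S\text{ feasible}}\sum_{i\in S}\bar\varphi_i(V_i).
\]
A nondecreasing interim allocation $q_i$ is incentive compatible and individually rational with the interim payment
\begin{equation}
p_i(\theta^j)=\sum_{l\le j}\theta^l\bigl(q_i(\theta^l)-q_i(\theta^{l-1})\bigr),
\qquad q_i(\theta^0):=0,
\label{eq:interim}
\end{equation}
and $\E[p_i(V_i)]=\E[\varphi_i(V_i)q_i(V_i)]$. If every bidder has at most two values, no ironing is needed. An auction is then optimal exactly when it always maximizes the winners' total virtual value, each lowest type has zero expected utility, and each high type is indifferent to using the low type's strategy.

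\begin{theorem}[Sealed-bid bound]\label{thm:upper}
Every environment with spread at most $\rho$ has a pure, credible, optimal sealed-bid auction $M$ with
\[
\LR(M)\le\TLE(M)\le\Bigl(1-\frac1\rho\Bigr)R^*.
\]
\end{theorem}

\begin{proof}
Ask each bidder once for her value. Select a feasible set that maximizes total ironed virtual value, breaking ties by a fixed order on sets. The interim allocation $q_i$ is nondecreasing and depends on the report only through $\bar\varphi_i$. With $p_i$ as in Equation~\eqref{eq:interim}, charge
\[
t_i=\ell_i(v_i)+\frac{x_i\bar\varphi_i(v_i)}{\rho},
\qquad
\ell_i(v)=p_i(v)-\frac{q_i(v)\bar\varphi_i(v)}{\rho}.
\]
Winners have $\bar\varphi_i\ge0$ by downward closure. Also $p_i\ge\theta^1q_i\ge\theta^dq_i/\rho\ge\bar\varphi_iq_i/\rho$, so $\ell_i\ge0$. Payments are therefore nonnegative. The interim payment is $p_i$, so truthful reporting is an individually rational equilibrium. Since $\E[\varphi_iq_i]=\E[\bar\varphi_iq_i]$, revenue is $R^*$.

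A safe deviation must ask each bidder the same question and apply the same payment formula. If it selects $S$, its revenue is $\sum_i\ell_i(v_i)+\rho^{-1}\sum_{i\in S}\bar\varphi_i(v_i)$. The prescribed set maximizes this amount, so the auction is credible. Finally, $\TLE(M)\le\sum_i\E[\ell_i(V_i)]=R^*-R^*/\rho$.
\end{proof}

The bound on spread is what allows part of the payment to depend on winning. Appendix~\ref{app:exp} shows that, for three bidders with exponential values and one complementarity, all-pay is the only credible optimal sealed-bid rule.

\section{The credible exposure frontier}\label{sec:frontier}

Fix $\rho>1$ and $\varphi\in(0,1)$. Call a bidder \emph{binary} if her value is high, equal to $\rho$, with probability
\begin{equation}
\pi=\frac{1-\varphi}{\rho-\varphi},
\label{eq:pi}
\end{equation}
and is otherwise low, equal to $1$. Her virtual values are $\rho$ and $\varphi$, and their mean is one. Moreover $\pi\rho<1$, and $\pi\to1/\rho$ as $\varphi\to0$.

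The \emph{local--global environment} has $n\ge2$ binary local bidders and one global bidder with known value $c$, where $n\varphi<c<\rho$. Any set of locals can win, or the global bidder can win alone. Every optimal auction serves all locals if at least one is high, and otherwise serves the global bidder. Hence
\[
R^*=n+(1-\pi)^n(c-n\varphi).
\]
A high local always wins. A low local loses exactly when all other locals are low, which has probability $\delta=(1-\pi)^{n-1}$.

Fix an optimal auction, pure or mixed, and a local bidder $i$. Follow her transcript $h_0,h_1,\ldots$ one step at a time. Each step is either a reply or a \emph{seller step}, meaning a query or the final outcome. Put
\[
\mu_u=\Prob(V_i=\rho\mid h_u),
\qquad
y_u=\Prob(\text{all other locals are low}\mid h_u).
\]
By (F1) and (F2), the martingale $\mu$ moves only at replies and the martingale $y$ only at seller steps. Writing $\Delta$ for forward increments, define
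\[
I_i=\E\sum_u y_u(1-y_u)(\Delta\mu_u)^2 .
\]
This weights the information in each reply by the low type's remaining uncertainty about her allocation.

Next define $\Pi_i(h)$ backward on $T_i$. At a complete transcript it is the payment. Before a seller step it is the maximum over successors, and before a reply it is the conditional mean over successors. By (F1), its root value $\Pi_i$ is the most the seller can expect from bidder $i$ while staying in $T_i$ and ignoring everyone else. In particular, $\Pi_i\ge R_i:=\E[t_i]$.

\begin{lemma}[Information and losing payments]\label{lem:single}
In every optimal auction for the local--global environment, each local bidder satisfies
\[
\E[t_i(1-x_i)]\ge\rho I_i-\sqrt{\delta\,\Pi_i(\Pi_i-R_i)} .
\]
\end{lemma}

\begin{proof}
Drop the index $i$. Stop all processes at the first time $\tau$ at which the transcript is complete or $\mu=1$. This does not change $I$. When $\mu_u<1$, let $m_u=\E[t\mid h_u,V=1]$. If a reply raises $\mu$ to one, leave $m$ unchanged at that step.

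The low type's conditional expected utility is $1-y_u-m_u$. She is indifferent among the replies she uses, and replies do not move $y$. Hence they do not move $m$. Seller steps do not depend on $V$, by (F2). Thus $m$ and $y$ are martingales in the filtration generated by $(h_u,V)$, and both move only at seller steps. The low type has zero expected utility, so $y_0=\delta$ and $m_0=1-\delta$.

Optimality makes the low type's strategy a best response for the high type. At any transcript that both types reach, both continuation strategies are therefore optimal for the high type. Her own always wins, so
\[
\rho-\E[t\mid h_u,V=\rho]=\rho(1-y_u)-m_u .
\]
She is indifferent among the replies she uses, so the equality persists after a reply that raises $\mu$ to one. Consequently,
\[
\E[t\mid h_\tau,V]=m_\tau+\rho y_\tau\one\{V=\rho\}.
\]

Define the martingale $N$ by $N_0=0$ and $\Delta N_u=-(1-\mu_u)\Delta y_u$. The product rule for martingales gives
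\[
\E[N_\tau t]=-\E\sum_{u<\tau}(1-\mu_u)\Delta y_u\,(\Delta m_u+\rho\mu_u\Delta y_u).
\]
Here $\one\{V=\rho\}$ can be replaced by $\mu_u$ because only seller steps contribute. For the low type, $h_\tau$ is complete, $m_\tau=t$, and $y_\tau=1-x$. The same rule gives
\[
\E[t(1-x)]=\E[\one\{V=1\}m_\tau y_\tau]
=(1-\pi)\delta(1-\delta)+\E\sum_{u<\tau}(1-\mu_u)\Delta m_u\Delta y_u .
\]
The terms involving $m$ cancel when these two equations are added.

To evaluate the remaining sum, consider $\mu(1-\mu)y(1-y)$, which vanishes at $\tau$. Its expected decrements at seller steps and at replies add up to its initial value:
\[
\E\sum_{u<\tau}\mu_u(1-\mu_u)(\Delta y_u)^2+I=\pi(1-\pi)\delta(1-\delta).
\]
Combining the last three equations yields
\begin{equation}
\E[t(1-x)]+\E[N_\tau t]=\rho I+(1-\pi\rho)(1-\pi)\delta(1-\delta)\ge\rho I .
\label{eq:identity}
\end{equation}

It remains to bound $\E[N_\tau t]$. For $\lambda>0$, put
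\[
Z_u=(1+\lambda N_u)^2+\lambda^2y_u(1-y_u)\ge0 .
\]
At a reply, $Z$ is constant and $\Pi(h_u)$ is preserved in expectation. At a seller step, $0\le\Pi(h_{u+1})\le\Pi(h_u)$ and
\[
\E[\Delta Z_u\mid h_u]=\lambda^2\bigl((1-\mu_u)^2-1\bigr)\E[(\Delta y_u)^2\mid h_u]\le0 .
\]
Hence $Z_u\Pi(h_u)$ is a supermartingale in the transcript filtration. Since $t\ge0$, $Z_\tau\ge1+2\lambda N_\tau$, and $\E[t\mid h_\tau]\le\Pi(h_\tau)$,
\[
R+2\lambda\E[N_\tau t]\le\E[Z_\tau t]\le Z_0\Pi\le(1+\lambda^2\delta)\Pi .
\]
Optimizing over $\lambda$ gives $\E[N_\tau t]\le\sqrt{\delta\Pi(\Pi-R)}$. Equation~\eqref{eq:identity} completes the proof.
\end{proof}

\begin{lemma}[Unavoidable information]\label{lem:info}
In every optimal auction for the local--global environment,
\[
\sum_{i=1}^nI_i\ge(1-\pi)^n\bigl(n\pi-1+(1-\pi)^n\bigr).
\]
\end{lemma}

\begin{proof}
Follow the seller's full history, and let $\mu^j$ be the current probability that local $j$ is high. Let $J$ count the high locals. By (F1), the two martingales
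\[
A=\Prob(J=0\mid\text{history}),
\qquad
B=\E[(J-1)^+\mid\text{history}]
\]
satisfy $A=\prod_j(1-\mu^j)$ and $B=\sum_j\mu^j-1+A$. They move only when a local replies. If local $i$ replies and $Y^i=\prod_{j\ne i}(1-\mu^j)$, then
\[
\Delta A=-Y^i\Delta\mu^i,
\qquad
\Delta B=(1-Y^i)\Delta\mu^i .
\]
The final allocation reveals whether $J=0$, so $AB=0$ at the end. Therefore
\[
A_0B_0=\sum_{i=1}^n\E\sum_{\text{replies of }i}Y^i(1-Y^i)(\Delta\mu^i)^2 .
\]
Condition on bidder $i$'s transcript just before a reply. The reply is then independent of the rest of the history so far, and $Y^i$ has conditional mean $y$. By concavity, $Y^i(1-Y^i)$ has conditional mean at most $y(1-y)$. The $i$th term is thus at most $I_i$. Evaluating $A_0B_0$ gives the claim.
\end{proof}

\begin{theorem}[Exposure frontier]\label{thm:frontier}
Every credible optimal auction $M$ for the local--global environment, pure or mixed, satisfies
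\begin{equation}
\TLE(M)\ge\frac1\delta\sum_{i=1}^n\E[t_i(1-x_i)]
\ge\rho(1-\pi)\bigl(n\pi-1+(1-\pi)^n\bigr)-\sqrt{cR^*}.
\label{eq:main}
\end{equation}
Consequently, for every $\rho>1$,
\[
\sup_{\substack{\text{environments with}\\ \text{spread at most }\rho}}\ \
\inf_{\substack{M\text{ credible}\\ \text{and optimal}}}\
\frac{\TLE(M)}{R^*}=1-\frac1\rho .
\]
The supremum is approached by environments whose values all lie in $\{1,\rho\}$.
\end{theorem}

\begin{proof}
The seller can run the global bidder against simulated high locals, so that she loses, and collect an expected $\Pi_i$ from each local separately. Every set of locals is feasible, so this is a safe deviation. Credibility gives $\sum_i\Pi_i\le R^*$. The global bidder's equilibrium expected payment is $c(1-\pi)^n\le c\delta$, so $\sum_i(\Pi_i-R_i)\le c\delta$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^n\sqrt{\delta\,\Pi_i(\Pi_i-R_i)}\le\delta\sqrt{cR^*}.
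\]
Lemmas~\ref{lem:single} and~\ref{lem:info} now give the second inequality in~\eqref{eq:main}. The first holds because each local loses at only one rival profile, which has probability $\delta$.

Take $c=1$ and $\varphi=n^{-2}$, and let $n\to\infty$. Then $\pi\to1/\rho$ and $R^*/n\to1$, so the right side of~\eqref{eq:main} is $(1-1/\rho-o(1))R^*$. Theorem~\ref{thm:upper} supplies the matching upper bound.
\end{proof}

\begin{corollary}[Equilibrium payments by losers]\label{cor:mixed}
Allow mixed equilibria. For every $\rho>1$, some three-bidder environment with spread at most $\rho$ has $\LR(M)>0$ in every credible optimal auction. For every $\eta>0$, some environment, of sufficiently large spread, has $\LR(M)\ge(e^{-2}-\eta)R^*$ in every credible optimal auction.
\end{corollary}

\begin{proof}
Loser revenue is at least $\delta$ times the right side of~\eqref{eq:main}. For $n=2$ and $c=3\varphi$, that side is $\rho(1-\pi)\pi^2-\sqrt{cR^*}$, which is positive for small $\varphi$. For the second claim, take $\rho=n$, $c=1$, and $\varphi=n^{-2}$. Then $n\pi\to1$, and both $\delta$ and $(1-\pi)^n$ tend to $e^{-1}$.
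\end{proof}

\section{The loser-revenue frontier}\label{sec:losers}

In the environments that approach the exposure frontier, locals seldom lose. This section shows that pure auctions can be forced to collect the same fraction from actual losers.

In a pure auction, call a bidder \emph{identified} once her transcript is consistent with only one of her values. A bidder with a known value is identified from the start. Suppose bidder $i$ is first identified at transcript $h$. Among complete transcripts in $T_i$ that extend $h$, let $W_i$ be her largest winning payment and $L_i$ her largest losing payment. An empty maximum is $-\infty$. Both numbers are determined at the moment of identification.

\begin{lemma}[Postponement]\label{lem:postpone}
In a pure credible auction, consider any complete history of positive probability. Every identified winner pays $W_i$, and every identified loser pays $L_i$. Moreover, the winner set maximizes
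\[
\sum_{i\text{ identified}}
\begin{cases}
W_i,&i\in S,\\
L_i,&i\notin S,
\end{cases}
\]
over feasible sets $S$ that agree with it on unidentified bidders.
\end{lemma}

\begin{proof}
Let the seller follow the protocol but stop contacting each bidder once she is identified, computing her later replies instead. At the end, the seller gives unidentified bidders their prescribed outcomes and chooses a maximizing $S$. She then leads each identified bidder to a transcript with payment $W_i$ or $L_i$, as $S$ requires. This is possible because that bidder's replies are known. The deviation is safe and never lowers revenue. If either assertion failed, it would raise revenue with positive probability.
\end{proof}

Fix $\rho>1$ and a large integer $n$. Set $\varphi=n^{-2}$, define $\pi$ by Equation~\eqref{eq:pi}, and put
\[
s=\lceil n^{3/4}\rceil,
\qquad
K=\lceil\pi n\rceil+s .
\]
For a sequence of $n$ independent binary values, let $J$ count the highs and let $J'$ count the highs among the first $n-s$. Write $a=\Prob(J>K)$. Call the sequence \emph{typical} if
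\[
J>K
\qquad\text{and}\qquad
J'\le K-\pi s-\tfrac12\sqrt n .
\]
The next lemma says that a sequence exceeding $K$ usually still looks unlikely to do so when $s$ values remain. Its proof is in Appendix~\ref{app:binomial}.

\begin{lemma}[Late resolution]\label{lem:binomial}
As $n\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $a\to0$, $\Prob(J\ge K)=(1+o(1))a$, and $\E[(J-K)^+]\le an^{1/4}$;
\item the sequence is typical with probability $(1-o(1))a$;
\item given any first $n-s$ values, it is typical with probability at most $s/n$.
\end{enumerate}
\end{lemma}

The \emph{group environment} has $k$ groups. Each consists of $n$ binary \emph{members} and one \emph{blocker} with known value one. At most $r$ groups may contain winners, where
\[
r=\bigl\lceil(1+1/n)\,k\,\Prob(J\ge K)\bigr\rceil .
\]
Within a group, the winners may be any set of members, or the blocker together with at most $K$ members. This constraint is downward closed.

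Let $\Gamma$ be the event that at most $r$ groups have $K$ or more high members. By the law of large numbers, $k$ can be chosen so large that $\Prob(\Gamma^c)\le a/n$ and $ka\ge n$. Then $r=(1+o(1))ka$, and $r<k$ for large $n$.

If a group has $J>K$ highs, its virtual surplus is maximized by serving all members, which gives $\rho J+(n-J)\varphi$. If $J\le K$, it is maximized by serving the blocker, all highs, and $K-J$ lows, which gives $\rho J+(K-J)\varphi+1$. No other choices are maximal. The maximum is positive and strictly increasing in $J$. Every optimal auction therefore selects $r$ groups with the most highs and serves them in this way. On $\Gamma$, every group with $J\ge K$ is selected. Lemma~\ref{lem:binomial}(i) also gives
\begin{equation}
R^*\le r(\rho K+2)+\rho k\,\E[(J-K)^+]=(1+o(1))\,rn .
\label{eq:rstar}
\end{equation}

\begin{theorem}[Loser-revenue frontier]\label{thm:losers}
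For every $\rho>1$,
\[
\sup_{\substack{\text{environments with}\\ \text{spread at most }\rho}}\ \
\inf_{\substack{M\text{ pure, credible,}\\ \text{and optimal}}}\
\frac{\LR(M)}{R^*}=1-\frac1\rho .
\]
The supremum is approached by the group environments, whose values all lie in $\{1,\rho\}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, fix a pure, credible, optimal auction in the group environment. We show that low members pay at least $(1-1/\rho-o(1))rn$ in total but only $o(rn)$ as winners. All error terms are uniform over auctions.

\emph{Total payments of low members.}
List each group's members in the order in which they are identified. Append the others in a fixed order, treating their values as disclosed one at a time after the auction. With two values and pure strategies, a reply either identifies a member or reveals nothing, and which of these occurs is determined before she replies. By (F1), undisclosed values always remain independent with their prior distribution. Each list is therefore a sequence of independent binary values. Its last $s$ values are independent of the history up to the disclosure of its first $n-s$.

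Call a group \emph{good} if $\Gamma$ holds and its list is typical. Every good group is selected and all its members win. By Lemma~\ref{lem:binomial}(ii), the expected number $G$ of good groups satisfies
\[
r\ge G\ge(1-o(1))ka-k\Prob(\Gamma^c)=(1-o(1))r .
\]
Call a low winner \emph{early} if she is among the first $n-s$ members of a good group, and \emph{exceptional} otherwise. A good group has at least $n-s-K$ early winners. Low types have value one and zero expected utility, so their total expected payment $Q$ equals the expected number of low winners. Hence
\begin{equation}
Q\ge G(n-s-K)=\Bigl(1-\frac1\rho-o(1)\Bigr)rn .
\label{eq:Q}
\end{equation}

\emph{Payments of early winners.}
Consider a play in which a given group is good. At least $K+1$ of its high members are identified. Otherwise, making its unidentified members low would leave the same history possible while giving $J\le K$, and serving all its members would not be optimal. Since $J'\le K$, the first $n-s$ members are all identified.

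Stop this play when the $(n-s)$th member is identified, and let $D$ be the set of lows among those members. Change some highs among the last $s$ members to lows so that $J=K$. The new value profile is consistent with the stopped history and still lies in $\Gamma$. In any continuation at that profile, the group's blocker and its $K$ highs win, and everyone in $D$ loses. Thus $W_i$ and $L_i$ are both finite for $i\in D$.

In that continuation, it is feasible to replace the blocker, indexed by $0$, with $\{i\in D:W_i>L_i\}$. Lemma~\ref{lem:postpone} gives
\[
\sum_{i\in D}(W_i-L_i)^+\le W_0-L_0\le1 .
\]
For the last inequality, the blocker pays the constant $W_0$ whenever she wins, so nonnegative payments and individual rationality give $W_0\le1$. She sometimes loses, so $L_0\ge0$.

For any identified member, let $C_i$ be the smallest finite number among $W_i$ and $L_i$. By Lemma~\ref{lem:postpone}, she pays at least $C_i$ in every continuation. For a group $g$, let $C^g$ be the sum of $C_i$ over the identified lows among its first $n-s$ members. Then $\sum_g\E[C^g]\le R^*$. The preceding display shows that the early winners of a good group $g$ pay at most $1+C^g$ in total.

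The amount $C^g$ is determined before the last $s$ values are disclosed. By Lemma~\ref{lem:binomial}(iii), the total expected payment of early winners is therefore at most
\begin{equation}
G+\sum_g\E\bigl[C^g\,\one\{\text{the list of }g\text{ is typical}\}\bigr]
\le r+\frac snR^*=o(rn).
\label{eq:early}
\end{equation}

\emph{Payments of exceptional winners.}
Let $e_i$ be the probability that member $i$ is an exceptional winner. A good group has at most $s$ such winners, and any other selected group has at most $n$. Hence
\[
\sum_ie_i\le sG+n(r-G)=o(rn).
\]
It remains to rule out very large charges on these rare events. Let $\bar t_i$ be the largest payment that member $i$'s low type makes anywhere in $T_i$.

The seller can choose any $r$ groups and lead each of their members along a transcript on which the low type pays $\bar t_i$. If a high type leaves that transcript, the seller completes it in any way within $T_i$. She can make every other bidder, including every blocker, lose. To do so she simulates, separately for that bidder, a profile in which the other members of the bidder's group are low and all members of the other $k-1\ge r$ groups are high. This deviation is feasible and safe. Credibility, averaged over the choice of $r$ groups, gives
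\[
(1-\pi)\frac rk\sum_i\bar t_i\le R^*,
\qquad\text{so}\qquad
a\sum_i\bar t_i=O(rn).
\]

Member $i$'s expected payment as an exceptional winner is at most $\bar t_ie_i$. It is also at most $\E[t_i\one\{V_i=1\}]=\Prob(V_i=1,x_i=1)\le a+e_i$, because an early win requires $J>K$. It is therefore at most $e_i+\sqrt{a\bar t_ie_i}$. By the Cauchy--Schwarz inequality, the sum of these bounds is at most
\begin{equation}
\sum_ie_i+\Bigl(a\sum_i\bar t_i\Bigr)^{1/2}\Bigl(\sum_ie_i\Bigr)^{1/2}=o(rn).
\label{eq:exceptional}
\end{equation}

Subtracting~\eqref{eq:early} and~\eqref{eq:exceptional} from~\eqref{eq:Q} shows that losing low members pay at least $(1-1/\rho-o(1))rn$. Equation~\eqref{eq:rstar} completes the proof.
\end{proof}

\section{Implications}

Charging only winners protects bidders from a seller who manipulates the allocation, but with complements it can also give her the reason to do so. Three bidders suffice to make credibility, optimality, and zero exposure incompatible. In the worst case the required exposure is the fraction $1-1/\rho$ of revenue. One round of sealed bids already achieves that fraction, so sequential questions and randomization do not improve the guarantee.

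The results concern exact optimality and private communication. They do not show that sparing losers costs much revenue. In the local--global environment, selling to every local at price one is credible, has zero exposure, and earns $n$, which is close to $R^*$. Public announcements and cryptographic commitments change the set of safe deviations and are not covered. Theorem~\ref{thm:losers} also requires pure bidding strategies. For mixed equilibria, Corollary~\ref{cor:mixed} gives a positive lower bound on loser revenue, but the exact frontier for that quantity remains open.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Technical Appendix}
\end{center}
\section{Additional results}

\subsection{Binomial estimates}\label{app:binomial}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
Chebyshev's inequality gives $a\le n/s^2\to0$. For $K\le j<n$,
\[
\frac{\Prob(J=j+1)}{\Prob(J=j)}
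=1-\frac{j+1-\pi-\pi n}{(j+1)(1-\pi)}
\le1-\frac sn .
\]
Hence $\E[J-K\mid J>K]\le n/s\le n^{1/4}$. The same ratio tends to one when $j-K$ is fixed, so $\Prob(J=K)=o(a)$. This proves (i).

Let $X=J-J'$. Given any value of $J$ above $K$, the variable $X$ is hypergeometric, with variance at most $s/4$ and mean
\[
\frac{sJ}{n}\ge\pi s+\frac{s^2}{n}\ge\pi s+\sqrt n .
\]
Conditional on $J>K$, Chebyshev's inequality gives $X\ge\pi s+\frac34\sqrt n$ with probability at least $1-4s/n$. Markov's inequality gives $J-K\le\frac14\sqrt n$ with probability at least $1-4n^{-1/4}$. Together these events make the sequence typical, proving (ii).

A typical sequence has $X>\pi s+\frac12\sqrt n$. The variable $X$ is binomial and independent of the first $n-s$ values. Chebyshev's inequality bounds this probability by $s/n$, proving (iii).
\end{proof}

\subsection{Sealed bids with exponential values}\label{app:exp}

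The lower bounds above use specially chosen priors in order to cover dynamic protocols. For sealed bids, a standard prior already forces all-pay pricing. Consider two locals, indexed $1$ and $2$, and a global bidder, indexed $0$, with independent standard exponential values. A sealed-bid auction here is a deterministic measurable direct rule with nonnegative payments and a truthful, individually rational equilibrium. A safe deviation chooses a feasible winner set and gives each bidder an outcome that the rule assigns to her report at some rival profile.

\begin{proposition}[All-pay uniqueness]\label{prop:exp}
In every credible optimal sealed-bid auction for this environment, each bidder's payment almost surely depends only on her own value.
\end{proposition}

\begin{proof}
Virtual values are $z_i=V_i-1$. By \citet{Myerson1981}, an optimal auction almost surely serves the global bidder when $z_0>z_1^++z_2^+$, and otherwise serves the locals with $z_i>0$. Its interim payments are those of threshold pricing. They are therefore bounded by $1+\sum_j\E[z_j^+]$. A bidder with $z_i>0$ both wins and loses with positive probability, and her winning probability tends to one as $z_i\to\infty$.

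The seller can draw finitely many imaginary rival profiles for each bidder and choose the most profitable feasible combination of the resulting outcomes and the honest ones. This never lowers revenue, so by credibility it almost surely does not raise it. The real and imaginary rival profiles are exchangeable. Two profiles that give a bidder the same allocation must therefore give her the same payment, almost surely. Thus
\[
t_i=\ell_i(z_i)+x_ib_i(z_i)
\]
almost surely, for some functions $\ell_i\ge0$ and $b_i$. As the number of draws grows, both outcomes become available for every bidder with $z_i>0$. The winner set must then almost surely maximize $\sum_{i\in S}b_i(z_i)$ among feasible sets of such bidders.

Taking $z_2<0$ gives $(b_1(w)-b_0(z))(w-z)\ge0$ for almost all $w,z>0$. Let $\beta(w)$ be the essential supremum of $b_0$ on $(0,w)$, a finite nondecreasing function. The inequality places $b_1(w)$ between $\beta(w)$ and $\beta(w+)$ for almost every $w$, so $b_1=\beta$ almost everywhere. It then places $b_0(z)$ between $\beta(z-)$ and $\beta(z+)$, so $b_0=\beta$ almost everywhere. The same argument applies to $b_2$.

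When all three virtual values are positive, comparing the locals with the global bidder gives $\beta(w)+\beta(z)=\beta(w+z)$ for almost all $w,z>0$. The right-continuous version of $\beta$ satisfies this equation everywhere. Being monotone, it equals $\alpha z$ for some $\alpha\ge0$. Since $\ell_i\ge0$, the interim payment is at least $\alpha z_i$ times the winning probability. Interim payments are bounded, so $\alpha=0$.
\end{proof}

\end{document}
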